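# Minimax Inference for Average Treatment Effects in Time-to-Event Data with a Latent Physician-Preference Instrument: The Price of a Finite Caseload

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompted by a study of hydrocortisone in septic shock that used prescribing preference as an instrumental variable, we determine how much this design can reveal about the population average treatment effect (ATE) on a failure probability. Preferences are latent, because each of $J$ physicians sees only $m$ patients. We assume neither effect homogeneity nor monotonicity. We find, up to constants, the minimax amount by which a confidence interval must exceed the worst-case width of the known-preference bounds. The result covers all $J$ and $m$ and preference distributions with polynomial tails on any range. When preferences reach 0 and 1 with tail exponent $\kappa$, the optimal length passes through $J^{-1/\kappa}$, $(Jm)^{-1/(\kappa+2)}$, $\{m\log(eJ/m^{\kappa+1})\}^{-1}$ and $m^{-2}$ as $J$ grows. An explicit interval with finite-sample coverage attains the rate, and assuming monotonicity does not improve it. With infinitely many physicians we obtain the worst-case width of the identified set exactly. Its excess is of order at most $m^{-2}$, whereas every proxy instrument built from a physician's other patients loses order $m^{-1}$.

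## 1. Introduction

Physicians differ in how readily they prescribe a drug, and this variation is a standard instrumental variable (IV) in studies of health records (Brookhart and Schneeweiss, 2007). Li, Talisa and Chang (2025) use it to study hydrocortisone and mortality in septic shock. They target the population ATE, which matters more to prescribers than an effect among compliers. Their analysis has two vulnerable ingredients. Identification rests on no-interaction assumptions of the kind introduced by Wang and Tchetgen Tchetgen (2018). In addition, the instrument is treated as observed, although it is a prescribing rate computed from as few as six patients. We ask what the design can deliver without either ingredient.

With an observed instrument, the ATE is bounded without homogeneity (Robins, 1989; Manski, 1990; Balke and Pearl, 1997). It is point identified if the instrument drives the treatment probability to 0 and 1 (Heckman, 1990; Andrews and Schafgans, 1998). Recent work develops such bounds for multiple decision makers (Chen, Li and Mao, 2023; Kolesár, Montiel Olea and Roth, 2025). These bounds depend on each decision maker's own distribution of treatments and outcomes, which a short caseload does not reveal. Leave-one-out methods handle estimated preferences, but they target weighted local effects under monotonicity conditions (Goldsmith-Pinkham, Hull and Kolesár, 2025). Surveys cast doubt on the usual form of monotonicity for physicians (Swanson et al., 2015). Shahn and Stensrud (2026) note, for a different estimand, that repeated encounters identify finitely many moments of physician-level quantities, but they do not derive the resulting bounds.

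This paper has three contributions: (1) we compute the worst-case width of the identified set for every caseload and every preference distribution, and show that proxy instruments fall short of it; (2) as the main result, we determine the minimax excess length of confidence intervals jointly in the number of physicians, the caseload and the range of preferences; and (3) we construct an interval that attains this rate and whose coverage requires no condition on preferences. We know of no earlier minimax result for this problem.

Several of our tools come from elsewhere. Moment matching and polynomial approximation give minimax rates for binomial mixing distributions (Tian, Kong and Valiant, 2017; Vinayak et al., 2019), and Lee and Kennedy (2026) treat smooth mixing densities. Localizing on one subsample and estimating a polynomial on another follows Jiao et al. (2015) and Wu and Yang (2016). Lee and Weidner (2021) use polynomials in an unknown propensity score to bound effects under unconfoundedness. The link between moments, supports and quadrature is classical (Karlin and Studden, 1966). The additional difficulty here is that physicians with the same prescribing rate may select very different patients. Their outcome rates then vary by much more than sampling noise, and an optimal interval must avoid paying for that variation.

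Section 2 gives the notation and Section 3 treats identification. Section 4 presents the interval and the minimax theorem. Section 5 compares widths numerically, Section 6 returns to the septic shock analysis, and Section 7 discusses the scope of the results. All proofs are in the Supplementary Materials that follow the references.

## 2. Setting and Notation

### 2.1 Time-to-event outcomes grouped by physician

There are $J$ physicians with $m$ patients each. Physician $j$ has an unobserved type $V_j$, of arbitrary dimension, which describes how that physician chooses treatments. For each patient we observe the physician's label, a treatment $A\in\{0,1\}$, the follow-up time $\tilde T=T\wedge C$ and the event indicator $\Delta=1(T\le C)$. Here $T$ is the failure time and $C$ is the censoring time. We work within one covariate stratum, such as an intensive care unit (ICU), in which patients reach physicians as if at random.

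The physician's *preference* is $p=\Pr(A=1\mid V)$, with distribution $H$. We write $u_a=\Pr(A\ne a\mid V)$, so that $u_0=p$ and $u_1=1-p$.

### 2.2 Causal estimand

Let $T^a$ be the potential failure time under treatment $a$, and let $F^a(t)=\Pr(T^a\le t)$. For a fixed $t>0$, the target is
$$\Psi_t=F^1(t)-F^0(t).$$

## 3. Identification of Average Treatment Effect

The model $\mathcal M$ consists of all laws satisfying four assumptions.

- **Assumption A1 (Sampling).** The types $V_j$ are i.i.d. Given the types, patients are independent, and those of physician $j$ share a law determined by $V_j$.
- **Assumption A2 (Consistency and exclusion).** $T=T^A$.
- **Assumption A3 (Independent instrument).** $T^a$ is independent of $V$ for $a=0,1$.
- **Assumption A4 (Noninformative censoring).** $C$ is independent of $(T,V)$ given $A$. The functions $G_a(s)=\Pr(C\ge s\mid A=a)$ satisfy $G_a(t)\ge g_0>0$.

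Treatment may depend on the physician and on unmeasured prognosis in any way. We take $G_a$ as known until Section 4.4.

Put $\mu_a=\Pr(A=a,T\le t\mid V)$. By A4, this is the conditional mean of
$$Y=1(A=a)\,\Delta\,1(\tilde T\le t)/G_a(\tilde T).$$
By A2 and A3, every physician satisfies
$$\mu_a\le F^a(t)\le\mu_a+u_a. \tag{1}$$

Two kinds of law will be useful. A law is *unconfounded* if $(T^0,T^1)$ is independent of $(V,A)$. A *threshold law* has $V=p$ and $A=1(U\le p)$, where $U$ is uniform on $[0,1]$ and $(U,T^0,T^1)$ is independent of $p$. Threshold laws satisfy monotonicity.

Let $\mathcal W$ be the set of polynomials of degree at most $m-1$ that are nonnegative on $[0,1]$, and define
$$\lambda_a=\inf\left\{\frac{E\{u_a\,w(u_a)\}}{E\{w(u_a)\}}:\ w\in\mathcal W,\ E\{w(u_a)\}>0\right\}. \tag{2}$$
The identified set is the set of values of $\Psi_t$ compatible with $\mathcal M$ and the joint law of one physician's $m$ records.

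**Theorem 1 (Exact worst-case width).** *Let $m\ge1$ and let $H$ be arbitrary.*

*(a) The identified set has diameter at most $\lambda_0+\lambda_1$.*

*(b) Equality holds at some law with preference distribution $H$, even if $\mathcal M$ is restricted to threshold laws.*

*(c) Suppose $m=2k-1$ and $H$ has at least $k$ support points. Then $\lambda_0$ and $1-\lambda_1$ are the smallest and largest nodes of the $k$-point Gauss quadrature rule for $H$, and equality holds at every unconfounded law.*

The proof is in Section S1.

## 4. Proposed Confidence Interval

Precision depends on how many physicians have nearly extreme preferences. Fix $\kappa>0$, $B\ge1$ and $\eta\in(0,1]$, and let $v_0,v_1\ge0$ satisfy $v_0+v_1\le1-\eta$.

- **Condition C1.** For $a=0,1$, we have $u_a\ge v_a$ almost surely, and
$$B^{-1}h^\kappa\le\Pr(u_a\le v_a+h)\le Bh^\kappa\qquad(0<h\le1).$$

Thus preferences range over $[v_0,1-v_1]$. A density bounded above and below on this range has $\kappa=1$. With unlimited data on each physician, the worst-case width of the identified set would be $v_0+v_1$.

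Let $\mathcal P$ be the set of laws in $\mathcal M$ satisfying C1. We use C1 only to evaluate length, never for coverage. Fix $\alpha\in(0,1/4]$. Constants implied by $\lesssim$ and $\asymp$ may depend on $(\alpha,\kappa,B,\eta,g_0)$, but not on $(J,m,v_0,v_1)$.

### 4.1 Plug-in instruments and their loss

A common approach summarizes the physician's other $m-1$ patients in a proxy $Z$, such as the last prescription or a leave-one-out rate. The law of $(Z,A,\tilde T,\Delta)$ is then analyzed as an ordinary IV problem. Define
$$\tilde\lambda_a=\frac{E\{u_a(1-u_a)^{m-1}\}}{E\{(1-u_a)^{m-1}\}}.$$

**Proposition 1.** *At any unconfounded law in $\mathcal P$, and for any function $Z$ of the other patients' records, the sharp IV bounds based on the law of $(Z,A,\tilde T,\Delta)$ have width at least $\tilde\lambda_0+\tilde\lambda_1$. Moreover,*
$$\tilde\lambda_a-v_a\gtrsim m^{-1},\qquad 0\le\lambda_a-v_a\lesssim m^{-2}.$$

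The proof is in Section S1. Conditioning on a proxy gives nonnegative weights to observed prescribing histories. Inequality (1) requires only that a weight have nonnegative *expectation* for each physician. Allowing negative weights on some histories accounts for the gap.

### 4.2 Signed weights and the interval

We construct an interval for $\theta=F^a(t)$ and suppress $a$. Split each physician's patients into five disjoint blocks of size $n=\lfloor m/5\rfloor$. In block $l$, let $D_l$ be the fraction with $A\ne a$ and let $Y_l$ be the average of $Y$.

Fix an even integer $q>\kappa+1$. If $n<q$, report $[0,1]$. Otherwise choose $v\in[0,1]$, $\varepsilon>0$, an integer $k$ and a window $L$ such that
$$1\le k\le n/q,\qquad L\ge100q\left\{(kv/n)^{1/2}+k/n\right\}. \tag{3}$$
The interval aims at length $v+\varepsilon$.

**Screening.** Let $\mathcal S$ be the set of physicians with $|D_1-v|\le L$, and put $M=|\mathcal S|$.

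**Weighting.** Let $K_k$ be the Fejér polynomial of degree $k-1$, defined by
$$K_k(\sin^2\vartheta)=\frac{\sin^2(k\vartheta)}{k^2\sin^2\vartheta}.$$
Put
$$Q(u)=K_k\left(\frac{u-v}{2L}\right)^q=\sum_i\beta_iu^i,\qquad \hat Q(s)=\sum_i\beta_i\binom si\Big/\binom ni .$$
Each physician receives the weight
$$f=1(|D_2-v|\le L)\,\hat Q(nD_3).$$
This weight can be negative. Its conditional mean is nonnegative and, on $u\ge v$, is concentrated within about $L/k^2$ of $v$.

**Scoring.** Put $\tau=(8/n)^{1/2}/g_0$, $y_1=Y_4-\tau$ and $y_2=\max(y_1,\,Y_4+D_4-v+\tau)$. For $y\in\mathbb R$, define
$$
\begin{aligned}
\phi^-(y)&=1(y_1\le y<y_2)(Y_5-y)+\varepsilon\{1(y<y_1)-1/8\},\\
\phi^+(y)&=1(y_1\le y<y_2)(y+v+\varepsilon-Y_5-D_5)+\varepsilon\{1(y\ge y_2)-1/8\}.
\end{aligned}
$$
The first score collects evidence that $\theta>y$, and the second that $\theta<y+v+\varepsilon$. A physician whose outcomes are far from $y$ casts only a vote of size $\varepsilon$, so differences in patient selection do not inflate the variance. Nevertheless, for every $y$,
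$$\phi^-(y)+\phi^+(y)=\tfrac34\varepsilon-1(y_1\le y<y_2)(D_5-v). \tag{4}$$
This identity will force one of the two kinds of evidence to accumulate at each $y$.

**Inversion.** Let $W^\pm(y)=\sum_{j\in\mathcal S}f_j\phi_j^\pm(y)$ and $z=200\alpha^{-1}e^{5qk}(\varepsilon+\tau+L)\sqrt M$. Define
$$I_a=\left\{\theta\in[0,1]:\ \sup_{y\ge\theta}W^-(y)\le z,\ \ \sup_{y\le\theta-v-\varepsilon}W^+(y)\le z\right\}. \tag{5}$$
The interval for the ATE is $I=\{\theta_1-\theta_0:\theta_1\in I_1,\ \theta_0\in I_0\}$.

We call an interval *honest* if it covers $\Psi_t$ with probability at least $1-\alpha$ under every law in $\mathcal M$.

**Theorem 2 (Coverage).** *For all $J$ and $m$, and any fixed tuning satisfying (3) in each arm, $I$ is honest.*

The proof is in Section S3.

### 4.3 Minimax optimality

Let $\varepsilon^*$ be the infimum of the numbers $\varepsilon$ for which some honest interval $I$, of any form, has length $|I|$ satisfying
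$$\inf_{P\in\mathcal P}P(|I|\le v_0+v_1+\varepsilon)\ge1-\alpha.$$
For $v\in[0,1]$, put
$$\sigma=(v/m)^{1/2}+1/m,\qquad\Lambda=Jm\sigma^{\kappa+2},\qquad k_*=\min\{m,\log(e+\Lambda)\},$$
and
$$r(J,m,v)=J^{-1/\kappa}+(Jm)^{-1/(\kappa+2)}+\left(\frac{v}{mk_*^3}\right)^{1/2}+\frac1{mk_*}. \tag{6}$$

**Theorem 3 (Minimax excess length).** *There is a constant $B_0(\kappa,\eta)$ such that, for $B\ge B_0$ and all $J,m\ge1$,*
$$\varepsilon^*\asymp r(J,m,v_0)+r(J,m,v_1).$$
*The interval of Section 4.2 attains this rate. The lower bound persists if coverage is required only over threshold laws. If the preferences $p_1,\dots,p_J$ are observed, the same equivalence holds with only the first two terms of (6).*

The upper bound is proved in Section S3 and the lower bound in Section S4. The requirement $B\ge B_0$ only ensures that the class contains the laws used in the lower bound. Table 1 displays the two principal cases.

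**Table 1.** Order of $r(J,m,v)$.

| Number of physicians | $v=0$ | $v$ bounded away from 0 |
|---|---|---|
| $J\le m^{\kappa/2}$ | $J^{-1/\kappa}$ | $J^{-1/\kappa}$ |
| $m^{\kappa/2}\le J\le m^{\kappa+1}$ | $(Jm)^{-1/(\kappa+2)}$ | $m^{-1/2}\{\log(eJ/m^{\kappa/2})\}^{-3/2}$ |
| $m^{\kappa+1}\le J\le e^mm^{\kappa+1}$ | $\{m\log(eJ/m^{\kappa+1})\}^{-1}$ | $m^{-1/2}\{\log(eJ/m^{\kappa/2})\}^{-3/2}$ |
| $J\ge e^mm^{\kappa+1}$ | $m^{-2}$ | $m^{-2}$ |

The last two terms of (6) are the price of not observing preferences. They leave the rate unchanged exactly when $\Lambda$ is bounded. This requires $m\gtrsim J^{1/(\kappa+1)}$ when $v=0$, and $m\gtrsim J^{2/\kappa}$ when $v$ is bounded away from zero. Beyond that point, adding physicians helps only logarithmically, while lengthening caseloads helps polynomially.

### 4.4 Estimation of nuisances

The optimal tuning depends on the constants in C1, and $Y$ depends on the censoring law. Both can be handled with the data.

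**Theorem 4.** *(a) Fix $\bar\kappa$. There is an honest interval, constructed without knowledge of $(v_0,v_1,\kappa,B)$, whose length under any law satisfying C1 with $\kappa\le\bar\kappa$ is at most*
$$v_0+v_1+c\sum_{a=0}^1r\{J/\log(em),\,m,\,v_a\}$$
*with probability at least $1-\alpha$. Here $c$ depends only on $(\alpha,\kappa,\bar\kappa,B,g_0)$.*

*(b) Suppose $G_0$ and $G_1$ are unknown but continuous on $[0,t]$, with $g_0$ known. Evaluate length only at laws with $\Pr(A=a,\tilde T\ge t)\ge b_0$ for $a=0,1$ and a known $b_0>0$. Then the upper bounds in Theorem 3 and in (a) remain valid, with constants also depending on $b_0$.*

The proof is in Section S5. The logarithm in (a) does not change the rate once $\Lambda\ge\log^2(em)$.

## 5. Numerical Comparison

For uniform preferences the widths can be computed without simulation. When $m=2k-1$, Theorem 1 gives one minus the largest zero of the Legendre polynomial of degree $k$. Proposition 1 shows that every proxy leaves width at least $2/(m+1)$.

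**Table 2.** Width of the bounds on $\Psi_t$ at an unconfounded law with uniform preferences and infinitely many physicians.

| Caseload $m$ | 1 | 3 | 5 | 9 | 15 | 39 |
|---|---|---|---|---|---|---|
| Lower limit for any proxy | 1 | 0.500 | 0.333 | 0.200 | 0.125 | 0.050 |
| Identified set | 1 | 0.423 | 0.225 | 0.094 | 0.040 | 0.007 |

These are population widths. Theorem 3 shows that reaching the order $m^{-2}$ takes exponentially many physicians.

## 6. Implications for the Septic Shock Analysis

Li, Talisa and Chang (2025) classify a physician as a high prescriber when more than 18% of that physician's patients receive hydrocortisone. Overall, 17.7% of patients are treated. High prescribers manage 73% of the treated patients and 47.3% of the untreated patients.

Such a contrast can arise with no variation in preference. Suppose every physician has $p=0.177$ and $m=15$, and the classification $Z$ includes the index patient. Then
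$$
\begin{aligned}
\Pr(Z=1\mid A=1)&=\Pr\{\mathrm{Bin}(14,0.177)\ge2\}=0.738,\\
\Pr(Z=1\mid A=0)&=\Pr\{\mathrm{Bin}(14,0.177)\ge3\}=0.462.
\end{aligned}
$$
In this example the index patient's outcome is independent of $Z$ given $A$, provided physicians are identical. The Wald ratio therefore equals the confounded difference in risks. The article does not give the distribution of caseloads or say whether the index patient was excluded, so this calculation is not a finding about those data. It shows why the sampling of preferences belongs in the model.

Because treatment is uncommon in that cohort, $v_1$ may be large, and then the ATE may remain widely bounded however much data are collected. If some physicians almost never prescribe, so that C1 holds with $v_0=0$, the interval $I_0$ still has length of order at most $r(J,m,0)$. Its target $F^0(t)$ is the only counterfactual ingredient of the effect among the treated, $\{\Pr(T\le t)-F^0(t)\}/\Pr(A=1)$.

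## 7. Discussion

Theorem 3 measures how much a preference design says about the population ATE by itself. With a bounded caseload, no honest interval shrinks to a point uniformly over $\mathcal P$, even when preferences fill $[0,1]$ and monotonicity holds. Uniform root-$J$ precision must therefore come from further assumptions, such as the absence of interactions.

The coverage and upper-bound proofs use only inequality (1), boundedness and independence between blocks. They therefore apply to a cause-specific cumulative incidence under competing risks. They also allow arbitrary dependent censoring. In that case, let $u_a$ be the probability that $A\ne a$ or that the status at time $t$ is unobserved, drop the factor $1/G_a$ from $Y$, and impose C1 on this $u_a$.

The results have three limitations. Optimality is in the worst case over outcome laws, and particular laws can permit narrower bounds. The constants in (5) are chosen for the proofs and are too conservative for routine use. Finally, we have not treated assignment to physicians that is random only given continuous covariates.

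## Supplementary Materials

We use two classical facts about a polynomial of degree at most $d$ that is bounded by 1 in absolute value on $[0,1]$. Its derivative is bounded there by $2d^2$ (Markov). Its modulus at any complex $s$ is at most $(4|s|+3)^d$ (a consequence of the Bernstein–Walsh inequality).

The definition of $K_k$, the value $K_k(0)=1$ and the derivative bound give
$$0\le K_k(s)\le\min\{1,(k^2s)^{-1}\}\ \text{ on }[0,1],\qquad K_k(s)\ge\tfrac12\ \text{ on }[0,1/(4k^2)]. \tag{7}$$

Next, suppose $x\ge0$ is random, $\Pr(x\le h)\le Bh^\kappa$ for all $h>0$, and $q>\kappa+1$. Splitting into $\{x\le\delta\}$ and the shells $\{2^i\delta<x\le2^{i+1}\delta\}$, $i\ge0$, gives
$$E\min\{1,(\delta/x)^q\}\lesssim\delta^\kappa,\qquad E\left[x\min\{1,(\delta/x)^q\}\right]\lesssim\delta^{\kappa+1}. \tag{8}$$

### S1. Proofs of Theorem 1 and Proposition 1

**Theorem 1(a).** For $w\in\mathcal W$, the treatments of patients $2,\dots,m$ provide a conditionally unbiased estimator $\hat w$ of $w(u_a)$. Multiply $\hat w$ by $1$, by the first patient's $Y$, or by the first patient's $1(A\ne a)$. Taking expectations shows that $E\{w(u_a)\}$, $E\{\mu_aw(u_a)\}$ and $E\{u_aw(u_a)\}$ are identified.

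Multiplying (1) by $w(u_a)\ge0$ and averaging now places $F^a(t)$ in an identified interval of length $E\{u_aw(u_a)\}/E\{w(u_a)\}$. Take the infimum over $w$ and add the two arms.

**Theorem 1(b).** We first show that some law on $[\lambda_a,1]$ has the same first $m$ moments as $u_a$. If $\lambda_a=1$, then $u_a=1$ almost surely and there is nothing to prove.

Otherwise, we use the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1). Every polynomial of degree at most $m$ that is nonnegative on $[\lambda_a,1]$ has the form
$$s_0+(u-\lambda_a)(1-u)s_1\quad(m\text{ even}),\qquad(1-u)s_0+(u-\lambda_a)s_1\quad(m\text{ odd}),$$
where $s_0,s_1$ are sums of squares and each summand has degree at most $m$. The first summand is nonnegative on $[0,1]$. The second is $(u-\lambda_a)w(u)$ with $w\in\mathcal W$, and has nonnegative expectation by (2). Hence no hyperplane strictly separates the moment vector of $u_a$ from the compact convex set of moment vectors of laws on $[\lambda_a,1]$. This proves the claim.

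Now take a threshold law with preference distribution $H$ and $T^0=T^1=2t$. The law of a physician's records depends on $H$ only through its first $m$ moments. Replace $H$ by a matching law on $[0,1-\lambda_1]$ and set $T^1=t/2$ when $U>1-\lambda_1$. These patients are never treated, so the observed law is unchanged, while $\Psi_t=\lambda_1$. Similarly, a matching law on $[\lambda_0,1]$, with $T^0=t/2$ when $U\le\lambda_0$, gives $\Psi_t=-\lambda_0$.

**Theorem 1(c).** The Gauss rule has nodes $x_1<\dots<x_k$ in $[0,1]$ and positive weights, and it is exact through degree $2k-1$. Thus $E\{pw(p)\}/E\{w(p)\}\in[x_1,x_k]$ for each admissible $w\in\mathcal W$. The choice $w(p)=\prod_{l\ne i}(p-x_l)^2$ gives the value $x_i$. Therefore $\lambda_0=x_1$ and $\lambda_1=1-x_k$.

Any unconfounded law has the same observed law as an unconfounded threshold law whose preferences follow the Gauss rule. In the latter, $T^1$ on $\{U>x_k\}$ and $T^0$ on $\{U\le x_1\}$ can be changed freely. This moves $\Psi_t$ over an interval of length $\lambda_0+\lambda_1$. ∎

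**Proposition 1.** At an unconfounded law, the other patients are informative about $p$ only through the number treated. The posterior mean of $p$ increases with that number, by the monotone likelihood ratio of the binomial family. Hence
$$\Pr(A=1\mid Z)\in[\tilde\lambda_0,1-\tilde\lambda_1].$$
Also, $(T,C)$ is independent of $Z$ given $A$. The law of $(Z,A,\tilde T,\Delta)$ is therefore reproduced by $A=1\{U\le\Pr(A=1\mid Z)\}$, with $U$, $Z$ and $(T^0,T^1)$ independent. Changing the never-observed potential outcomes, as above, proves the first claim.

Put $x=u_a-v_a$. Then $\tilde\lambda_a-v_a$ is the mean of $x$ under the weight $\{1-x/(1-v_a)\}^{m-1}$. This weight is at most 1, and it is at least $1/2$ when $x\le\eta/(2m)$. By C1, the weighted probability of $\{x\le c/m\}$ is at most $2B^2(2c/\eta)^\kappa$, which is below $1/2$ for small $c$. Hence $\tilde\lambda_a-v_a\ge c/(2m)$.

Finally, use $w(u)=K_k(u-v_a)^q$ in (2), with $k=1+\lfloor(m-1)/q\rfloor$. By (7), (8) and C1, $E(w)\gtrsim k^{-2\kappa}$ and $E(xw)\lesssim k^{-2\kappa-2}$. Thus $0\le\lambda_a-v_a\lesssim m^{-2}$. ∎

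### S2. Two lemmas

Under (3), write
$$\delta=L/k^2,\qquad\rho=|u-v|/L,\qquad\ell(u)=\Pr(|D_1-v|\le L\mid u),\qquad w(u)=E(f\mid u)=\ell(u)Q(u).$$
Because $q$ is even, $w\ge0$ on $[0,1]$.

**Lemma 1.** *For $u\in[0,1]$:*

*(i) $\ell(u)\ge1/2$ if $\rho\le1/2$, and $\ell(u)\le e^{-6qk\rho}$ if $\rho\ge2$.*

*(ii) $w(u)\le\min[1,\{2\delta/(u-v)\}^q]$ for $u\ge v$, and $w(u)\ge2^{-q-1}$ for $v\le u\le v+\delta/2$.*

*(iii) $(1+\rho)^2E(f^2\mid u)\le e^{10qk}$.*

*Proof.* By (3), both $v$ and $L$ are at most $nL^2/(100qk)$. Therefore
$$u\le v+L\rho\le(1+\rho)\,nL^2/(100qk). \tag{9}$$

(i) If $\rho\le1/2$, Chebyshev's inequality gives $1-\ell(u)\le4u/(nL^2)\le1/2$. If $\rho\ge2$, the event defining $\ell$ requires $D_1$ to deviate from $u$ by at least $L\rho/2$ in a fixed direction. Since $u+L\rho/6\le2\rho\,nL^2/(100qk)$, Bernstein's inequality gives
$$\ell(u)\le\exp\left\{-\frac{nL^2\rho^2}{8(u+L\rho/6)}\right\}\le e^{-6qk\rho}.$$

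(ii) For $\rho\le2$, both claims follow from (7) and (i). For $\rho\ge2$, we have $2\rho+7\le e^{1.2\rho}$, and Bernstein–Walsh gives $Q(u)\le(2\rho+3)^{qk}$. Hence
$$w(u)\le e^{-4qk\rho}\le(k\rho)^{-2q}\le(k^2\rho)^{-q}=\{\delta/(u-v)\}^q\le1.$$

(iii) Let $\xi_1,\dots,\xi_n$ be the indicators of $A\ne a$ in block 3. Let $e_i$ be the average of $\prod_{l\in N}(\xi_l-u)$ over the subsets $N$ of size $i$. Then
$$\hat Q(nD_3)=\sum_{i\le qk}\frac{Q^{(i)}(u)}{i!}\,e_i.$$
Indeed, both sides are functions of $D_3$ with mean $Q(u')$ under every success probability $u'$, and the binomial family is complete.

Under $u$, the $e_i$ are orthogonal, with $E(e_i^2)=\{u(1-u)\}^i/\binom ni\le(uqk/n)^i$. Bernstein–Walsh and Cauchy's estimate on the circle of radius $2L$ about $u$ give
$$|Q^{(i)}(u)|/i!\le(2L)^{-i}(2\rho+7)^{qk}.$$
By (9), it follows that
$$E(\hat Q^2\mid u)\le(2\rho+7)^{2qk}\sum_{i\le qk}\left(\frac{1+\rho}{400}\right)^i\le2(2\rho+7)^{3qk}.$$
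Now $E(f^2\mid u)=\ell(u)E(\hat Q^2\mid u)$. For $\rho\le2$, the quantity in (iii) is at most $18\cdot11^{3qk}\le e^{10qk}$. For $\rho\ge2$, it is at most $2\exp(2\rho-6qk\rho+3.6qk\rho)\le2$. ∎

For a right-continuous function $X$ of bounded variation on $\mathbb R$, let $\|X\|$ be $|X(-\infty)|$ plus its total variation. The next inequality is standard, and we include its short proof.

**Lemma 2.** *For independent random functions $X_j$ of this kind,*
$$E\sup_y\Big|\sum_j\{X_j(y)-EX_j(y)\}\Big|\le4\Big(\sum_jE\|X_j\|^2\Big)^{1/2}.$$

*Proof.* Write $X_j(y)=\nu_j([-\infty,y])$ for a signed measure $\nu_j$. Independently for each $j$, draw $\zeta_j$ from $|\nu_j|/\|X_j\|$ and put $\xi_j=\|X_j\|\,(d\nu_j/d|\nu_j|)(\zeta_j)$, with $\xi_j=0$ if $X_j=0$. Then $X_j(y)=E\{\xi_j1(\zeta_j\le y)\mid X_j\}$.

By Jensen's inequality and symmetrization, the left side is at most $2E\sup_y|\sum_j\epsilon_j\xi_j1(\zeta_j\le y)|$, where the $\epsilon_j$ are independent random signs. Condition on all $(\xi_j,\zeta_j)$ and order the terms by $\zeta_j$. The supremum is then bounded by a maximum of partial sums, and Doob's $L^2$ inequality gives the result. ∎

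### S3. Proof of Theorem 2 and the upper bounds in Theorem 3

**Second moments.** For each patient, both $Y$ and $Y+1(A\ne a)$ lie in $[0,1/g_0]$. Given $V$, the averages $Y_l$ and $Y_l+D_l$ therefore have variance at most $\tau^2/8$. Put
$$\Gamma=\varepsilon+\tau+|Y_5-Y_4|+|D_4-v|+|D_5-v|.$$
On $[y_1,y_2)$ we have $|y-Y_4|\le\tau+|D_4-v|$, so the linear factor in either score is bounded by $\Gamma$. The first term of each score thus has norm at most $4\Gamma$, and the second has norm at most $2\varepsilon$. Hence $\|\phi^\pm\|\le6\Gamma$.

Minkowski's inequality gives $\{E(\Gamma^2\mid V)\}^{1/2}\le\varepsilon+2\tau+2L\rho$. By independence of the blocks and Lemma 1(iii), for every type $V$,
$$E(\|f\phi^\pm\|^2\mid V)\le s^2,\qquad s=12e^{5qk}(\varepsilon+\tau+L). \tag{10}$$

**Coverage.** Let $\theta$ be the true value. If $y\ge\theta$, then $y\ge\mu$ by (1). Chebyshev's inequality gives
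$$E\{\phi^-(y)\mid V\}=\Pr(y_1\le y<y_2\mid V)(\mu-y)+\varepsilon\{\Pr(Y_4>y+\tau\mid V)-1/8\}\le0.$$

If $y\le\theta-v-\varepsilon$, then $y+v+\varepsilon\le\mu+u$. The event $y\ge y_2$ implies $Y_4+D_4\le\mu+u-\tau$, which has conditional probability at most $1/8$. Thus $E\{\phi^+(y)\mid V\}\le0$.

Multiplying a score by $f$ multiplies its conditional mean by $w(u)\ge0$, so both signs are preserved.

Now condition on block 1 of every physician. This fixes $\mathcal S$ and keeps physicians independent. It does not change the law of the other blocks given $V$. By Lemma 2, (10) and Markov's inequality, each constraint in (5) fails at the true $\theta$ with probability at most $4s\sqrt M/z\le\alpha/4$. If $M=0$, both constraints hold. There are four constraints in all, which proves Theorem 2. ∎

**Lemma 3.** *There are constants $c_1,c_2\ge1$, depending only on $(\alpha,\kappa,q,B,g_0)$, with the following property. Suppose that $u\ge v$ almost surely, that $\Pr(u\le v+h)\le Bh^\kappa$ for all $h>0$, and that $\Pr(u\le v+\delta/2)\ge(\delta/4)^\kappa/B$. If*
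$$c_1\delta\le\varepsilon\le2c_1\delta\qquad\text{and}\qquad JL^\kappa\min(1,nL^2)\ge e^{c_2k}, \tag{11}$$
*then $|I_a|\le v+\varepsilon$ with probability at least $1-\alpha/2$.*

*Proof.* If $I_a$ contains two points at distance at least $v+\varepsilon$, then $W^-(y)+W^+(y)\le2z$ when $y$ is the smaller point. It therefore suffices to show that $W^-+W^+>2z$ everywhere.

Lemma 1 and (8) give
$$E(\ell w)\gtrsim\delta^\kappa,\qquad E\{\ell w\,(u-v)\}\lesssim\delta^{\kappa+1},\qquad E(\ell)\lesssim L^\kappa.$$
Take $c_1$ sufficiently large. By (4), independence of the blocks and $u\ge v$, we have for every $y$
$$E\{W^-(y)+W^+(y)\}\ge J\,E\left[\ell w\left\{\tfrac34\varepsilon-(u-v)\right\}\right]\gtrsim J\delta^{\kappa+1}.$$

Apply Lemma 2, now without conditioning, to $1(j\in\mathcal S)f_j\phi_j^\pm$. Since $E(M)=JE(\ell)$ and $\varepsilon\lesssim L$,
$$E\left(\sup_y|W^--EW^-|+\sup_y|W^+-EW^+|+2z\right)\lesssim e^{5qk}(\tau+L)(JL^\kappa)^{1/2}.$$
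By Markov's inequality, the failure probability is at most a constant times
$$\frac{e^{5qk}(\tau+L)(JL^\kappa)^{1/2}}{J\delta^{\kappa+1}}\lesssim\frac{e^{5qk}k^{2\kappa+2}}{\{JL^\kappa\min(1,nL^2)\}^{1/2}}.$$
For sufficiently large $c_2$, this bound is at most $\alpha/2$ for all $k\ge1$. ∎

**Choice of tuning.** If $n<q$, then $r\ge m^{-2}\gtrsim1$ and the trivial interval suffices. Otherwise take $v=v_a$ and $\varepsilon=c_1\delta$. If $\delta>1$, the conclusion of Lemma 3 is trivial. If $\delta\le1$, C1 supplies its distributional hypotheses. Put $\Lambda_0=\max(16,e^{2c_2})$.

If $\Lambda\le\Lambda_0$, take $k=1$ and let $L$ be a large constant multiple of $J^{-1/\kappa}+(Jm)^{-1/(\kappa+2)}+\sigma$. Then (3) and (11) hold. Since $k_*$ is bounded, $\delta=L\lesssim r(J,m,v)$.

If $\Lambda>\Lambda_0$, take
$$k=\min\left\{\lfloor n/q\rfloor,\ \lfloor(\log\Lambda)/(2c_2)\rfloor\right\}\asymp k_*,$$
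and choose $L$ with equality in (3). We have $L\ge\sigma$, $nL^2\ge m\sigma^2$ and $m\sigma^2\le4$. Hence
$$JL^\kappa\min(1,nL^2)\ge\Lambda/4\ge\Lambda^{1/2}\ge e^{c_2k}.$$
Moreover, $\delta=L/k^2$ has the order of the last two terms of (6). Adding the two arms proves the upper bound.

**Observed preferences.** Let $h$ be a large constant multiple of the first two terms of (6). We may assume $h\le1$. Let $\bar Y$ be the average of $Y$ over all patients of the $M'$ physicians with $u\le v+h$.

Given the types, $\bar Y$ has mean in $[\theta-v-h,\theta]$ and variance at most $1/(g_0^2mM')$. With $s'=\{2/(\alpha g_0^2mM')\}^{1/2}$, the interval $[\bar Y-s',\ \bar Y+v+h+s']$ therefore has coverage at least $1-\alpha/2$. We report $[0,1]$ if $M'=0$. Under C1, Chebyshev's inequality gives $M'\ge Jh^\kappa/(2B)$ with probability at least $1-\alpha/2$, and then $s'\lesssim h$. ∎

### S4. Proof of the lower bounds in Theorem 3

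By symmetry it suffices to prove $\varepsilon^*\gtrsim r(J,m,v_1)$. Write $v=v_1$, $u=u_1$ and $x=u-v$.

We use threshold laws in which, given $U$, the time $T^a$ equals $t/2$ with probability $e_a(U)$ and equals $2t$ otherwise. Censoring is the same random transformation under all these laws. It is therefore enough to bound distances between the uncensored data.

**Baseline laws.** A baseline law $P$ has $e_0=e_1=1/2$ and one of the following preference distributions.

Under $H_0$, the variable $x/(1-v_0-v_1)$ is $\mathrm{Beta}(\kappa,\kappa)$.

For $0<L\le\eta/4$, put $g=H_0(x\le L)\asymp L^\kappa$. Form $H_L$ from $H_0$ by redistributing this mass as $L\cdot\mathrm{Beta}(\kappa,\kappa)$ and moving the mass on $\{L<x<2L\}$ to $x=2L$.

All these distributions satisfy C1 for a single constant $B_0(\kappa,\eta)$, so $P\in\mathcal P$. Setting $e_0=1$ on $[0,v_0]$ and $e_1=0$ on $(1-v,1]$ leaves the observed law of $P$ unchanged and gives $\Psi_t=-(v_0+v_1)/2$.

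**Alternatives.** Each alternative $P'$ has $e_0=0$ on $[0,v_0]$ and $e_1=1$ above the largest preference in its support. It also has one of two modifications.

- *Truncation.* The preference distribution is replaced by one supported on $\{x\ge d,\ p\ge v_0\}$. Then $\Psi_t\ge(v_0+v_1)/2+d/2$.
- *Tilting.* For a Lipschitz function $\gamma$ with $|\gamma|+|\gamma'|\le1$, let $e_1$ on $[0,1-v]$ be the derivative of $p\mapsto p\{1+\gamma(1-v-p)\}/2$. This derivative lies in $[0,1]$. Treated patients of a physician at $x$ fail by time $t$ with probability $\{1+\gamma(x)\}/2$. If $\gamma(0)\ge0$, then $\Psi_t\ge(v_0+v_1)/2+\eta\gamma(0)/2$.

Call $d/2$ or $\eta\gamma(0)/2$ the *gain*. Suppose the samples under $P$ and $P'$ are within total variation distance $1/8$. Under $P$, an honest interval then contains both $-(v_0+v_1)/2$ and $\Psi_t(P')$ with probability at least $1-2\alpha-1/8>\alpha$. Hence $\varepsilon^*$ is at least the gain. This argument uses coverage only at threshold laws.

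By Pinsker's inequality, the distance condition holds if $J\chi^2\le1/32$, where $\chi^2$ is the divergence of $P'$ from $P$ for one physician.

**Step 1: the term $J^{-1/\kappa}$.** Start from $H_0$ and move the mass on $\{x<d\}$ to $d=cJ^{-1/\kappa}$. Even with preferences observed, the distance is at most $JBd^\kappa$, which is at most $1/8$ for small $c$.

**Step 2: the term $(Jm)^{-1/(\kappa+2)}$.** Call this term $h$. If $J<m^{\kappa/2}$, then $h\le J^{-1/\kappa}$ and Step 1 suffices. Otherwise $mh^2\le1$. Use $H_0$ and tilt by $\gamma(x)=c(h-x)_+$. Even with preferences observed,
$$\chi^2\le E\{(1+\gamma^2)^m-1\}\le2Bc^2mh^{\kappa+2}=2Bc^2/J.$$
A small $c$ gives a gain of order $h$.

Steps 1 and 2 prove the lower bound for observed preferences. They also settle the case $\Lambda<1$, since then $\sigma\le h$. From now on, $\Lambda\ge1$.

**Step 3: indistinguishable treatment records.** For $1\le k\le m+1$, put
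$$L=c_0\left\{(kv/m)^{1/2}+k/m\right\},\qquad c_0=\eta/(8e^6).$$
Then $L\le\eta/4$ and $L\le k\sigma$. Let $b_u$ be the law on $\{0,1\}^m$ of $m$ independent Bernoulli$(u)$ variables.

Let $\nu$ be a signed measure on $[v,v+L]$, with total variation $\|\nu\|$, that annihilates polynomials of degree below $k$. We claim that
$$\sum_{\xi\in\{0,1\}^m}\left|\int b_u(\xi)\,\nu(du)\right|\le\|\nu\|e^{-2k}, \tag{12}$$
and that the left side is zero if $k=m+1$.

To prove this, put $u_*=v+L\le1-\eta/2$ and write
$$\frac{b_u(\xi)}{b_{u_*}(\xi)}=\prod_{i=1}^m\left\{1+\frac{(u-u_*)(\xi_i-u_*)}{u_*(1-u_*)}\right\}.$$
Expand the product and use orthogonality under $b_{u_*}$. By Cauchy–Schwarz, the square of the left side of (12) is at most
$$\sum_{i=k}^m\binom mi\frac{\{\int(u-u_*)^i\,d\nu\}^2}{\{u_*(1-u_*)\}^i}\le\|\nu\|^2\sum_{i=k}^m\left\{\frac{2emL^2}{\eta k(v+L)}\right\}^i.$$
If $v\ge k/m$, then $mL^2/v\le4c_0^2k$. Otherwise $mL\le2c_0k$. In both cases $mL^2/(v+L)\le4c_0k$. The last sum is therefore at most $\sum_{i\ge k}e^{-5i}\le e^{-4k}$, and it is empty if $k=m+1$. This proves the claim.

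**Step 4: orthogonal polynomials.** Let $\pi_k$ be the orthogonal polynomial of degree $k$ for $\mathrm{Beta}(\kappa,\kappa)$, normalized by $\pi_k(0)=1$. It satisfies the Jacobi equation
$$s(1-s)\pi_k''+\kappa(1-2s)\pi_k'+k(k+2\kappa-1)\pi_k=0.$$
Hence
$$-\pi_k'(0)=d_k:=k(k+2\kappa-1)/\kappa,$$
where $d_k\ge2$ and $d_k\asymp k^2$. The zeros of $\pi_k$ lie in $(0,1)$ and their reciprocals sum to $d_k$. Each zero is therefore at least $1/d_k$.

The derivative $\pi_k'$ is a multiple of the Jacobi polynomial $P_{k-1}^{(\kappa,\kappa)}(1-2s)$. A Jacobi polynomial with equal parameters of at least $-1/2$ attains its largest absolute value at the endpoints (Szegő, 1975, Theorem 7.32.1). Thus $|\pi_k'|\le d_k$ on $[0,1]$.

It remains to obtain a gain of order $L/k^2$ for some $k\asymp k_*$, since this has the order of the last two terms of (6). Put $\omega=m\sigma^2\in[1/m,4]$, so that $\Lambda=\omega J\sigma^\kappa$. We use the baseline $H_L$ and distinguish two cases.

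**Step 5: the case $\Lambda\ge\omega^{-1/2}$.** Here $J\sigma^\kappa\le\Lambda^3$. Take $k=\min\{m+1,\lceil c_3\log(e+\Lambda)\rceil\}$ with $c_3$ a large constant.

Replace the part of $H_L$ on $\{x\le L\}$ by its $k$-point Gauss rule. The nodes are $L$ times the zeros of $\pi_k$, so this is a truncation with $d=L/d_k$. Under both laws, the observed failure indicators are fair coins independent of the treatments.

If $k=m+1$, the observed laws coincide. Otherwise, (12) bounds the distance between the samples by
$$Jge^{-2k}\lesssim\Lambda^3k^\kappa e^{-2k}\lesssim(e+\Lambda)^{3-c_3}.$$
This is at most $1/8$ for large $c_3$. The gain is $L/(2d_k)$, as required.

**Step 6: the case $1\le\Lambda<\omega^{-1/2}$.** Take $k=\lceil\log(e+\Lambda)\rceil$. Since $\omega<1$ and $\Lambda\le\sqrt m$, we have $k\le m+1$, $k\asymp k_*$ and $k\lesssim\log(e/\omega)$. Tilt by
$$\gamma(x)=c\,(L/d_k)\,\pi_k(x/L)\qquad(0\le x\le L).$$
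Extend $\gamma$ linearly to zero at $2L$, and set it to zero beyond. By Step 4, $\bar\gamma:=\sup|\gamma|\le2cL$ and $|\gamma'|\le2c$. For small $c$, the tilt is admissible and
$$m\bar\gamma^2\le4c^2k^2\omega\le1.$$
The measure $\gamma\,dH_L$ is supported on $\{x\le L\}$, has total variation at most $g\bar\gamma$, and annihilates polynomials of degree below $k$.

Let $\mathbf A$ be a physician's vector of treatments, let $N$ be the number treated, and put $R_i=1(T_i\le t)$. The likelihood ratio for one physician is
$$E\Big[\prod_{i:A_i=1}\{1+\gamma(x)(2R_i-1)\}\Bigm|\mathbf A\Big],$$
where the expectation is over $x$. Under $P$, the variables $2R_i-1$ are independent random signs given $\mathbf A$. Expanding the product gives
$$\chi^2=\sum_{i\ge1}E\left[\binom Ni\{E(\gamma^i\mid\mathbf A)\}^2\right].$$

By (12), the term $i=1$ is at most $m\bar\gamma\,E|E(\gamma\mid\mathbf A)|\le mg\bar\gamma^2e^{-2k}$. By Jensen's inequality, the other terms total at most $g\sum_{i\ge2}(m\bar\gamma^2)^i/i!\le g(m\bar\gamma^2)^2$. Using $g\lesssim L^\kappa$ and $L\le k\sigma$, we obtain
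$$J\chi^2\lesssim c^2\Lambda k^{\kappa+2}e^{-2k}+c^4\Lambda\omega k^{\kappa+4}\lesssim c^2.$$
The last step uses $\Lambda\le e^k$, $\Lambda\omega\le\omega^{1/2}$ and $k\lesssim\log(e/\omega)$.

A small $c$ gives $J\chi^2\le1/32$ and a gain of $c\eta L/(2d_k)$. This completes the proof of Theorem 3. ∎

### S5. Proof of Theorem 4

**Part (a).** Fix an even $q>\bar\kappa+1$, and assume $n\ge q$, since otherwise the trivial interval suffices. Consider all tunings satisfying (3) in which $v$ is a multiple of $n^{-2}$ and $L,\varepsilon$ are powers of two in $[n^{-2},400q]$. There are $O(m^4)$ of them.

Split the physicians into $N=\lceil c_4\log(em)\rceil$ groups of size $\lfloor J/N\rfloor$, where $c_4$ depends only on $(\alpha,q)$. If $J<N$, the claimed rate is bounded below and the trivial interval suffices. For each arm, tuning and group, compute (5) with $\alpha$ replaced by $1/4$. Each resulting interval misses $F^a(t)$ with probability at most $1/8$.

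Retain a value $\theta$ if, for every tuning, it lies in more than two thirds of the group intervals. Report the convex hull of the retained values, and combine the arms as before. For large $c_4$, Hoeffding's inequality and a union bound show that the result is honest.

For the length, take the tuning of Section S3 for $\lfloor J/N\rfloor$ physicians. Round $v$ down to the grid, round $L$ up to a power of two, and choose a power of two $\varepsilon\in[c_1\delta,2c_1\delta]$. If $\varepsilon>1$, there is nothing to prove. Otherwise this tuning is on the list.

Since $\delta\ge100q/(nk)\ge4n^{-2}$, rounding changes $v$ by at most $\delta/4$. Lemma 3 therefore applies, and each group interval has length at most $v+\varepsilon$ with probability at least $7/8$. By Hoeffding's inequality, more than two thirds of them are this short with probability at least $1-\alpha/2$.

Any two retained values share more than one third of the group intervals, so they share a short one. The retained set thus has diameter at most $v_a+\varepsilon$. Finally, changing $J$ by a constant factor changes $r$ by at most a constant factor.

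**Part (b).** If $J$ is bounded, then $r\gtrsim1$ and the trivial interval suffices. Otherwise hold out $J'=\lfloor J/2\rfloor$ physicians. From their patients in arm $a$, compute the Kaplan–Meier estimator $\hat G_a$ of the censoring survival function. Let $N_a(s)$ be the number at risk, and put $N_0^*=b_0J'm/2$.

If $N_a(t)<N_0^*$, report $[0,1]$. This cannot harm coverage. At the laws where length is evaluated, it has probability at most $4/(b_0J')$ by Chebyshev's inequality over physicians.

Given all types, treatments and failure times, the censoring times in arm $a$ are i.i.d. Duhamel's equation (Andersen et al., 1993, Section IV.3) states that, while $N_a(s)>0$,
$$\frac{\hat G_a(s)}{G_a(s)}-1=-\int_0^s\frac{\hat G_a(s'-)}{G_a(s')}\,\frac{dM_a(s')}{N_a(s')},$$
where $M_a$ is the censoring martingale, with $d\langle M_a\rangle=N_a\,d(-\log G_a)$.

Insert the predictable indicator $1\{N_a(s')\ge N_0^*\}$ in the integral. The result is a martingale whose second moment at $t$ is at most $\log(1/g_0)/(g_0^2N_0^*)$. It agrees with the left side throughout $[0,t]$ when $N_a(t)\ge N_0^*$. By Doob's inequality, there is a known $\zeta\lesssim(Jm)^{-1/2}$ such that
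$$\Pr\Big\{N_a(t)\ge N_0^*,\ \sup_{s\le t}|\hat G_a(s)-G_a(s)|>g_0\zeta\Big\}\le\alpha/4.$$

For the remaining physicians, compute $Y$ with $\max(\hat G_a,g_0)$ in place of $G_a$. It still lies in $[0,1/g_0]$. Outside the exceptional event, its conditional mean $\mu'$ satisfies $|\mu'-\mu|\le\zeta$. Hence $\mu'\le\theta+\zeta$ and $\theta-\zeta\le\mu'+u$.

In (5), replace $\alpha$ by $\alpha/2$ and take the suprema over $y\ge\theta+\zeta$ and $y\le\theta-\zeta-v-\varepsilon$. The coverage proof and Lemma 3 then apply conditionally on the held-out data, and the length bound increases by $2\zeta\lesssim r$. The same enlargement works for each group interval in part (a) and for the interval with observed preferences. ∎
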